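# Fair Matroid Selection with Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far reservoir sampling extends from cardinality constraints to matroids. The elements of an unknown matroid arrive in adversarial order, and an algorithm maintains an independent set. It may discard elements but never recover them, and it is $f$-fair if every element is held with probability at least $1/f$. For arboricity $\alpha$ and rank $k$, we give an $O(\alpha(\log\log k)^2)$-fair algorithm for every matroid, using no prior knowledge. Its loss against the offline optimum is exponentially smaller than the $\ln k+1$ that Banihashem, Hajiaghayi and Mittal obtain with irrevocable decisions and known parameters. A doubly logarithmic loss is necessary: even on graphic matroids, every algorithm has fairness $\Omega(\alpha\log\log k/\log\log\log k)$. The optimal loss is therefore $(\log\log k)^{\Theta(1)}$. For graphic matroids we nearly match the lower bound with a polynomial-time $O(\alpha\log\log k)$-fair algorithm. The general result extends to $p$-matchoids at the cost of a factor $p$.

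## 1 Introduction

A classical example of a fair online algorithm is *reservoir sampling* [Vit85]. It holds $k$ items from a stream of unknown length, and after any $n\ge k$ arrivals each item is held with probability exactly $k/n$. No offline algorithm does better. The method relies on *preemption*: an accepted item may be discarded later, although a rejected or discarded item never returns.

Banihashem, Hajiaghayi and Mittal [BHM25] introduced *fair matroid selection*, which has the same objective but a matroid constraint and irrevocable decisions. An algorithm is $f$-fair if it selects each element with probability at least $1/f$. They show that the offline optimum lies in $(\alpha-1,\alpha]$, where the *arboricity* $\alpha$ is the least number of independent sets that cover the matroid. In adversarial order, their guarantee loses two factors against this benchmark. The first is $\ln k+1$, where $k$ is the rank. The second is a further logarithmic factor when the parameters are unknown, and they prove that such a factor is unavoidable even in rank one.

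Reservoir sampling suffers neither loss, which suggests the following question.

> *Does every matroid have a reservoir sampler? That is, how fair can an online algorithm be if it may withdraw an acceptance?*

Preemption is well studied when the goal is to maximize weight or a submodular function [BHK09, BFS15, CHJ+17]. For weights it makes the matroid problem trivial, because the greedy basis can be maintained exactly. It is tempting to obtain fairness by giving the elements independent random weights, which on uniform matroids is reservoir sampling. This fails on graphs. Take an edge $uv$ together with $N$ paths of length two from $u$ to $v$. The arboricity is $2$, but the greedy basis contains $uv$ with probability $\int_0^1(1-x^2)^N dx=\Theta(N^{-1/2})$. To our knowledge, the question above has not been studied.

### 1.1 Our contributions

Our main result holds for all matroids and uses only independence queries on elements that have arrived. Following [BHM25], we call an algorithm *totally oblivious* if it is told nothing in advance, not even the number of elements.

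**Theorem 1.** *There is a totally oblivious preemptive algorithm that is $O(\alpha(\log\log k)^2)$-fair on every matroid in adversarial order.*

The precise statements are Theorem 7 and Corollary 2. The algorithm samples elements independently and raises the priority of those that are likely to be spanned. There are $O(\log k)$ priority levels, and an element may climb through all of them. We arrange that it settles its conflicts at only $O(\log\log k)$ of these levels, and competes with only $O(\log\log k)$ groups of elements each time.

Next we show that no algorithm is within a constant factor of the offline optimum.

**Theorem 2.** *For every $\alpha\ge2$, any preemptive algorithm for graphic matroids of arboricity $\alpha$ and rank $k$ has fairness $\Omega(\alpha\log\log k/\log\log\log k)$. This holds even if it knows $\alpha$ and $k$ and sees the endpoints of each edge.*

This appears as Theorem 9. The adversary forces the algorithm to give up a little probability on one edge. It then rebuilds the entire construction out of edges that have already suffered this loss, and repeats.

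On graphic matroids, the lower bound is tight up to its triple logarithm.

**Theorem 3.** *When edges reveal their endpoints, there is a totally oblivious, polynomial-time preemptive algorithm that is $O(\alpha\log\log k)$-fair on graphic matroids.*

See Theorem 8 and Corollary 3. Here each edge can be given a short list of competitors, so that it survives whenever none of them is sampled.

Finally, our general algorithm filters an independent sample, so several copies of it can share one sample. This gives a preemptive counterpart of the $\lceil\beta(p\ln k+1)\rceil$ bound of [BHM25] for matchoids.

**Theorem 4.** *Given independence oracles for the constituent matroids, there is a totally oblivious preemptive algorithm that is $O(p\beta(\log\log k)^2)$-fair on $p$-matchoids of rank $k$ and optimal offline fairness $\beta$.*

We prove it as Theorem 10 in Appendix B.

Two limitations should be noted. For general matroids we place the exponent of $\log\log k$ between $1$ and $2$ but do not determine it. Also, the algorithms of Theorems 1 and 4 are information-theoretic: they remember the input and do not run in polynomial time as stated.

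**Map of the paper.** Section 2 defines the model and removes the need for prior knowledge. Section 3 gives the algorithms, and Section 4 gives the lower bound. Appendix A discusses related work and the origins of our tools, Appendix B treats matchoids, and Appendix C contains the remaining proofs.

## 2 Fairness with Preemption

A loopless matroid $M$ and an order $e_1,e_2,\ldots$ of its elements are fixed before the algorithm tosses any coins.

**Definition 1.** *A* preemptive algorithm *maintains independent sets $I_0=\emptyset$ and $I_t\subseteq I_{t-1}\cup\{e_t\}$, choosing $I_t$ when it has seen only $e_1,\ldots,e_t$. It* holds *the elements of $I_t$ at time $t$. It is $f$-fair if each element is held at the end with probability at least $1/f$.*

A totally oblivious algorithm does not know when the input ends. Its guarantee therefore holds at all times, in terms of the arboricity and rank of the elements seen so far.

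Let $r$ be the rank function, and write $r(U\mid S)=r(U\cup S)-r(S)$. This quantity is nonincreasing in $S$. We say that $U$ is *independent over* $S$ if $r(U\mid S)=|U|$. We use the following theorem, both in $M$ and in its minors.

**Theorem 5** (Edmonds [Edm65])**.** *A matroid can be partitioned into $m$ independent sets if and only if $|U|\le m\cdot r(U)$ for every set $U$ of elements.*

With irrevocable decisions, a totally oblivious $f(\alpha)$-fair algorithm must satisfy $\sum_\alpha 1/f(\alpha)\le1$ [BHM25, Theorem 9]. Preemption removes this obstruction through a randomized doubling argument.

**Theorem 6.** *Suppose the input can be cut online, deterministically, into consecutive epochs. Suppose that when epoch $j$ begins, we can name a preemptive algorithm that is $F_j$-fair on the elements of that epoch, where $F_{j+1}\ge2F_j$ for all $j$. Then there is a preemptive algorithm that is $2F_i$-fair on the whole input, where $i$ is the last epoch.*

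**Corollary 1.** *Consider a class of inputs closed under deleting elements. Let $x_1,\ldots,x_d$ be positive integer parameters that can be computed from the input and do not increase under deletion. Suppose that, given any upper bounds $\hat x_i\ge x_i$, a preemptive algorithm is $C\prod_i\hat x_i^{\,n_i}$-fair, for fixed positive integers $n_i$. Then some totally oblivious preemptive algorithm is $2C\prod_i(2x_i)^{n_i}$-fair.*

Both proofs are in Appendix C.1. As a first application, the $(2\alpha-1)$-fair algorithm for laminar matroids [BHM25, Theorem 11] yields a totally oblivious $8\alpha$-fair preemptive algorithm in the same input model.

## 3 Preemptive Fair Matroid Selection

By Corollary 1, we may assume that we know an integer upper bound $\alpha$ on the arboricity and an integer $h\ge\log_2\log_2(4k)$. Put $L=2^h$, so that $2^L\ge4k$.

Both of our algorithms assign each element $e$ a *level* $\ell(e)\in\{0,\ldots,L-1\}$ that never decreases. Its *entry level* $a(e)$ is its level at the end of the step in which it arrives.

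We organize the levels by *dyadic intervals*, the integer intervals $[i2^s,(i+1)2^s)$ contained in $[0,L)$. Any two of these are nested or disjoint. For $0<c<L$, let $b$ be the largest power of two dividing $c$, and set $c^-=c-b$ and $c^+=c+b$. Then $[c^-,c^+)$ is the dyadic interval with halves $[c^-,c)$ and $[c,c^+)$. Two facts follow from binary expansions.

* **(D1)** For levels $a<j$, exactly one $c$ satisfies $a\in[c^-,c)$ and $j\in[c,c^+)$. For a fixed $a$, at most $h$ values of $c$ satisfy $a\in[c^-,c)$.
* **(D2)** The sequence $j,j^-,(j^-)^-,\ldots$ reaches $0$ in at most $h$ steps. It contains $c$ if $j\in[c,c^+)$, and it contains $c^-$ if $j\in[c^-,c^+)$.

**Definition 2.** *An element $e$ is* fresh *if $\ell(e)=a(e)$, and its* window *is then $J(e)=[a(e),a(e)+1)$. Otherwise its window is $J(e)=[c,c^+)$, where $c$ is given by (D1) for $a(e)<\ell(e)$.*

A window is always a dyadic interval containing $\ell(e)$. However far an element climbs, it changes windows at most $h$ times.

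### 3.1 General matroids

Fix a sampling probability $0<q\le 1/(16\alpha(h+1)^2)$, and put
$$m=2\alpha,\qquad \delta=4(h+1)\alpha q .$$
Each element has an independent *coin* that places it in a set $R$ with probability $q$. Besides its solution $I$, the algorithm maintains the following sets. All start empty and only grow.

* A chain $S_0\supseteq S_1\supseteq\cdots\supseteq S_L$, where $S_0$ consists of all arrived elements. The level of $e$ is the largest $j$ with $e\in S_j$. We will show that $S_L$ stays empty.
* For $0<c<L$, the *group* $G_c=\{e\in S_c: a(e)\in[c^-,c)\}$, partitioned into *layers* $A_{c,1},\ldots,A_{c,m}$. An element belongs to no group during its arrival step.
* A set $Y_{c,i}\subseteq A_{c,i}$ of *admitted* elements in each layer.

From these we define $Z_0=\emptyset$ and
$$Z_{c,0}=Z_{c^-},\qquad Z_{c,i}=Z_{c,i-1}\cup(Y_{c,i}\cap R),\qquad Z_c=Z_{c,m},\qquad W_j=Z_j\cup(S_j\cap R).$$
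These sets are for bookkeeping and may contain elements that are no longer held. After each step, the algorithm ensures that for $1\le c\le L$ and all $U\subseteq S_{c-1}\setminus S_c$,
$$|U|\le m\cdot r(U\mid S_c),\tag{1}$$
$$\mathbb E\,r(U\mid S_c\cup W_{c-1})\ge(1-\delta)\,r(U\mid S_c).\tag{2}$$

A superscript $\circ$ denotes the value of a set at the end of the previous step. The *greedy scan of $B$ over $Z$*, in a given order, picks each element of $B$ that is not spanned by $Z$ together with the earlier picks.

---

**Algorithm 1:** Preemptive fair selection for general matroids.

When an element arrives:

1. Add it to $S_0$ and toss its coin. If it lands in $R$, add it tentatively to $I$.
2. For $c=1,\ldots,L$:
   * **Promote.** While some $U\subseteq S_{c-1}\setminus S_c$ violates (1) or (2), add $U$ to $S_c$.
   * **Admit** (if $c<L$). For $i=1,\ldots,m$, let $B_{c,i}$ be the set of elements of $G_c\setminus G_c^\circ$ that received color $i$ in the previous step, and add it to $A_{c,i}$. Scan $B_{c,i}$ greedily over $S_c^\circ\cup Z_{c,i-1}$, and add the picks to $Y_{c,i}$. Draw the order of the scan independently, from a distribution that maximizes the minimum probability of being picked.
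3. For each $j<L$, color $S_j\setminus S_{j+1}$ with $m$ colors so that every class is independent over $S_{j+1}$.
4. Keep in $I$ only those elements $e$ that pass the relevant test.
   * If $e$ is fresh at level $j$, it must not be spanned by $(S_{j+1}\cup W_j)\setminus\{e\}$.
   * Otherwise let $J(e)=[c,c^+)$ and $e\in A_{c,i}$. Then $e$ must lie in $Y_{c,i}$ and must not be spanned by $(S_{c^+}\cup Z_{c,i})\setminus\{e\}$.

---

The coloring in line 3 exists by (1) and Theorem 5. All expectations and probabilities in the algorithm are *unconditional*. They are computed from the arrived elements by enumerating the outcomes of all coins and scan orders, and ties are broken by a fixed rule. The chain, groups, layers, colors and distributions of orders are therefore deterministic functions of the input.

**Theorem 7.** *Algorithm 1 maintains an independent set $I\subseteq R$, and after every step each arrived element $e$ satisfies*
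$$\Pr[e\notin I\mid e\in R]\le8\alpha q(h+1)^2 .$$
*In particular, it is $32\alpha(h+1)^2$-fair for $q=1/(16\alpha(h+1)^2)$.*

Applying Corollary 1 to the parameters $\alpha$ and $\lceil\log_2\log_2(4k)\rceil$, with $h+1\le 2h$, gives the following.

**Corollary 2.** *There is a totally oblivious $O(\alpha(\log\log k)^2)$-fair preemptive algorithm for all matroids.*

The analysis rests on two ideas. The first is that the test applied to $e$ only becomes stricter while $e$ stays in one window. A single use of (2), at the last such moment, therefore covers the whole stay. The element takes a risk of $O(\delta)$ per window rather than per level.

The second idea explains why so small a threshold $\delta$ does not cause too many promotions. Contracting a $q$-sample of an independent set destroys, in expectation, at most a $q$ fraction of the rank of *any* fixed set. Admission ignores the coins of the layer being scanned, so $Z_j$ is built from at most $hm$ such samples. It thus destroys at most a $2h\alpha q$ fraction of any rank, which is less than $\delta/2$. The rest of the loss that triggered the promotions must come from $S_j\cap R$, and this forces $r(S_{j+1})\le r(S_j)/2$.

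Appendix C.2 contains the proof. When the parameters are known, Theorem 7 also makes withdrawals as rare as desired: for $\gamma\le1/2$, fairness $O(\alpha h^2/\gamma)$ is possible with each acceptance withdrawn with probability at most $\gamma$.

### 3.2 Graphic matroids

Now the elements are the edges of a multigraph and reveal their endpoints. Let $V_0$ be the set of vertices seen so far. Let $V_c$ consist of the vertices of $V_{c-1}$ that have more than $4\alpha$ edges to $V_{c-1}$. These sets only grow, and we will see that $V_L=\emptyset$. The level $\ell(w)$ of a vertex is the largest $j$ with $w\in V_j$. The level of an edge is the smaller of the levels of its endpoints.

For a level $a$, let $\partial(a)$ be the set of all endpoints $\lambda,\rho$ of dyadic intervals $[\lambda,\rho)$ containing $a$. It consists of $0$ and $h+1$ other values. The algorithm keeps a growing list $P_c(w)$ of edges for each vertex $w$ and $0\le c\le L$, with $P_0(w)$ always empty. The *competitors* of an edge $e=uv$ are
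$$\Gamma(e)=\bigcup_{c\in\partial(a(e))}\big(P_c(u)\cup P_c(v)\big)\setminus\{e\}.$$

---

**Algorithm 2:** Preemptive fair selection for graphic matroids.

When an edge arrives:

1. Put it in $R$ with probability $q=1/(20\alpha(h+1))$, and update $V_0,\ldots,V_L$.
2. For $c=1,\ldots,L$:
   * **(a)** For each $w\notin V_c$, add to $P_c(w)$ all edges from $w$ to $V_{c-1}$.
   * **(b)** Take the edges whose endpoints both entered $V_c$ in this step, and orient them with outdegree at most $\alpha$. Add each to the list $P_c$ of its tail.
3. Hold exactly the edges $e\in R$ with $\Gamma(e)\cap R=\emptyset$.

---

The orientation in (b) is found by splitting the edges into $\alpha$ forests and rooting them. Since $\Gamma(e)\cap R$ only grows, no edge is ever recovered.

**Theorem 8.** *Algorithm 2 maintains a forest, runs in polynomial time, and is $40\alpha(h+1)$-fair.*

Arboricity is computable in polynomial time [Edm65], so Corollary 1 gives the following.

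**Corollary 3.** *There is a totally oblivious, polynomial-time, $O(\alpha\log\log k)$-fair preemptive algorithm for graphic matroids.*

The saving over Algorithm 1 arises because all conflicts of an edge occur at its two endpoints. The same lists serve for all of its windows, so it pays for each list only once. The proof is in Appendix C.3.

## 4 The Limits of Preemption

Define $N_4=2$ and $N_{s+1}=(2N_s)^{s^2(s+1)}$.

**Theorem 9.** *Let $\alpha\ge2$, $s\ge4$ and $k\ge2N_s$. Suppose a preemptive algorithm, which may know $\alpha$ and $k$ and see endpoints, is $f$-fair on all graphic matroids of arboricity $\alpha$ and rank $k$. Then $f\ge\lfloor\alpha/2\rfloor s/4$. Consequently $f=\Omega(\alpha\log\log k/\log\log\log k)$.*

To see the idea, suppose that every edge is held with probability about $\mu$. In a star with many more than $1/\mu$ edges, some two edges are held together with probability about $\mu^2$. The adversary keeps these two and abandons the others. Repeating this, it assembles a subdivided hypercube in which the two halves of a typical edge are held together with probability about $\mu^2$. Once the dimension is much larger than $1/\mu^2$, no random forest behaves this way. The algorithm must therefore lower some probability to $\mu-\Omega(\mu^2)$.

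To iterate, we need entire matchings of weakened edges, placed between structures that have already been built. We obtain them by treating those structures as single vertices and observing the algorithm on one random edge of each matching. What we observe is again a preemptive algorithm, so the previous stage of the construction applies to it. After $s$ stages, some probability is $O(1/s)$. The full argument is in Appendix C.4.

## A Further Related Work

**Online selection.** The closest work is [BHM25], from which we take the objective, the benchmark and the oracle model. Its general algorithm colors the matroid by first-fit, as in [FKT89], and accepts one random color class. Preemption does not simply permit recoloring in that algorithm, since an element moved into the chosen class would have to be recovered. Work on buyback and free disposal [BHK09, BFS15, CHJ+17] allows the same operations as we do, but bounds the value of the solution rather than the probability of each element. The recent solutions of the matroid secretary problem [Sin26, Hua26] give per-element guarantees, but for the maximum-weight basis and in random order.

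**Contention resolution.** Theorem 7 can be read as a preemptive contention resolution scheme for an instance that is revealed over time. The schemes of [CVZ14, FSZ16] know the matroid and the activation probabilities in advance. A scheme that sees only the active elements cannot have a constant guarantee [FLT+21]; ours also sees the unsampled elements as they arrive. The dynamic schemes of [FKLS26] also maintain levels under a changing input, but in a model where parts of the solution can be rebuilt.

**Techniques.** Forming a chain by repeatedly absorbing elements that are likely to be spanned is due to [FSZ16]. Lemma 2 below is the duality argument of [CVZ14] and [Dug20, Theorem 3.6]. The dyadic schedule is modeled on the logarithmic method [BS80], and the vertex levels of Algorithm 2 are the degree decomposition of [BE10]. Building many copies of a configuration and continuing with a few is a standard device in online lower bounds; see, for example, [ANR95].

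## B Preemptive Fair Matchoid Selection

A $p$-matchoid consists of matroids $M_j$ on ground sets $E_j$, with each element in at most $p$ of them. A set is feasible if its intersection with each $E_j$ is independent in $M_j$. We assume that singletons are feasible, that an arriving element reveals which $E_j$ contain it, and that each $M_j$ can be queried on arrived elements. Let $k$ be the largest size of a feasible set, and let $\beta$ be the optimal offline fairness.

**Theorem 10.** *Given $p$ and integers $\alpha\ge\beta$ and $h\ge\log_2\log_2(4k)$, there is a $32p\alpha(h+1)^2$-fair preemptive algorithm for $p$-matchoids. There is also a totally oblivious one that is $O(p\beta(\log\log k)^2)$-fair.*

*Proof.* Truncate each $M_j$ to rank at most $2^L/4$, and let $r_j$ be the resulting rank function. Since $2^L/4\ge k$, the feasible sets do not change. A $\beta$-fair distribution selects at least $|U|/\beta$ elements of any $U\subseteq E_j$ in expectation, so $|U|\le\beta r_j(U)$. By Theorem 5, each truncated matroid has arboricity at most $\alpha$.

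Run Algorithm 1 on each truncated matroid, with one shared sample $R$ and $q=1/(16p\alpha(h+1)^2)$. Hold an element of $R$ as long as every copy that received it holds it. The held set is feasible. By Theorem 7 and a union bound, a sampled element is lost with probability at most $8p\alpha q(h+1)^2=1/2$. This proves the first claim. The second follows from Corollary 1 with the parameters $p$, $\lceil\beta\rceil$ and $\lceil\log_2\log_2(4k)\rceil$. $\square$

## C Omitted proofs

### C.1 Removing prior knowledge

*Proof of Theorem 6.* Mark each epoch independently with probability $1/2$. When a marked epoch begins, discard everything and run that epoch's algorithm on its elements. During an unmarked epoch, reject all arrivals and leave the held set unchanged.

An element of epoch $j$ is held at the end if epoch $j$ is marked, no later epoch is marked, and the algorithm for epoch $j$ retains it. This has probability at least $2^{-(i-j+1)}/F_j\ge1/(2F_i)$. $\square$

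*Proof of Corollary 1.* After each arrival, compute the parameters of the input so far and round each up to a power of two $\hat x_i$. If any rounded value has changed, begin a new epoch with this element. The rounded values bound the parameters of the current epoch. The quantity $C\prod_i\hat x_i^{\,n_i}$ at least doubles from one epoch to the next, and $\hat x_i\le2x_i$ at the end. Apply Theorem 6. $\square$

### C.2 Analysis of Algorithm 1

We begin with two facts about arbitrary matroids.

**Lemma 1.** *Let $Y$ be independent over $Z$, and let $X\subseteq Y$ contain each element of $Y$ with probability $q$. Then $\mathbb E\,r(U\mid Z\cup X)\ge(1-q)\,r(U\mid Z)$ for every fixed $U$.*

*Proof.* Every $X\subseteq Y$ is independent over $Z$, so
$$r(U\mid Z)-r(U\mid Z\cup X)=|X|-r(X\mid Z\cup U).$$
Let $Y'$ be a maximal subset of $Y$ that is independent over $Z\cup U$. Taking $X=Y$ shows that $|Y\setminus Y'|\le r(U\mid Z)$. For general $X$, the right side is at most $|X\setminus Y'|$, whose expectation is $q|Y\setminus Y'|$. $\square$

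**Lemma 2.** *Let $B$ be a fixed set and $Z$ a random set with $\mathbb E\,r(U\mid Z)\ge\gamma|U|$ for all $U\subseteq B$. Then there is a random order of $B$, independent of $Z$, under which the greedy scan over $Z$ picks each element with probability at least $\gamma$.*

*Proof.* Given weights $w\ge0$ on $B$, scan in decreasing order of weight. For each $x\ge0$, the scan picks exactly $r(B_x\mid Z)$ elements of $B_x=\{e:w_e>x\}$. The expected weight picked is therefore
$$\int_0^\infty\mathbb E\,r(B_x\mid Z)\,dx\ge\gamma\sum_{e\in B} w_e.$$
The minimax theorem, applied to the finite game between orders and elements, gives the claim. $\square$

We now turn to the algorithm. Recall that the chain and the layers are deterministic.

**Lemma 3.** *The histories of $Y_{c,i}$ and $Z_{c,i-1}$ are jointly independent of the coins of the elements that ever join $A_{c,i}$. The history of $Z_j$ is determined by the scan orders and the coins of elements with entry level below $j$.*

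*Proof.* Use induction on $c$, and within it on $i$. The history of $Y_{c,i}$ is determined by that of $Z_{c,i-1}$ and the scan orders. The history of $Z_{c,i-1}$ is determined by the scan orders, the coins of elements with entry level below $c^-$, and the coins of $A_{c,1},\ldots,A_{c,i-1}$. None of these elements lies in $A_{c,i}$. Passing to $Z_{c,i}$ uses, in addition, only the coins of $A_{c,i}$, whose entry levels are below $c$. $\square$

The next lemma says that new admissions do not disturb old ones.

**Lemma 4.** *At the end of each step, for $0<c<L$ and $0\le i\le m$:*

1. *$r(U\mid U'\cup Z_{c,i})=r(U\mid U'\cup Z_{c,i}^\circ)$ for all $U,U'\subseteq S_c^\circ$;*
2. *if $i\ge1$, then $Y_{c,i}$ is independent over $Z_{c,i-1}$.*

*Proof.* We first show that $\Delta_{c,i}=Z_{c,i}\setminus Z_{c,i}^\circ$ is independent over $S_c^\circ\cup Z_{c,i}^\circ$, by induction on $c$ and then on $i$. For $i=0$, this is trivial if $c^-=0$. Otherwise it follows from the case $(c^-,m)$, because $S_c^\circ\subseteq S_{c^-}^\circ$.

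For $i\ge1$ we have $Y_{c,i}^\circ\subseteq S_c^\circ$, so $S_c^\circ\cup Z_{c,i}^\circ=S_c^\circ\cup Z_{c,i-1}^\circ$. By induction, $\Delta_{c,i-1}$ is independent over this set. The remaining elements of $\Delta_{c,i}$ were picked in this step's scan of $B_{c,i}$, so they are independent over $S_c^\circ\cup Z_{c,i-1}^\circ\cup\Delta_{c,i-1}$. This completes the induction.

It follows that $r(X\cup Z_{c,i})=r(X\cup Z_{c,i}^\circ)+|\Delta_{c,i}|$ for every $X\subseteq S_c^\circ$. Taking $X=U\cup U'$ and $X=U'$ proves part 1.

For part 2, use induction on time. The set $Y_{c,i}^\circ$ is independent over $Z_{c,i-1}^\circ$, and hence over $Z_{c,i-1}$ by part 1. The new picks are independent over $S_c^\circ\cup Z_{c,i-1}$, which contains $Y_{c,i}^\circ\cup Z_{c,i-1}$. $\square$

**Lemma 5.** *At the end of each step, $r(S_c)\le r(S_{c-1})/2$ for $1\le c\le L$. In particular, $S_L=\emptyset$.*

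*Proof.* We bound $\mathbb E\,r(S_c\mid W_{c-1})$ from both sides.

Let $U_1,U_2,\ldots$ be the disjoint sets added to $S_c$ since the start of the input, in order. Put $x_s=r(U_s\mid U_1\cup\cdots\cup U_{s-1})$, so that $\sum_sx_s=r(S_c)$. If $U_s$ violated (1), then $x_s<|U_s|/m$. Since $|S_c|\le\alpha r(S_c)$ and $m=2\alpha$, such sets contribute at most $r(S_c)/2$ to the sum.

Every other $U_s$ violated (2) when it was added. As $W_{c-1}$ only grows, it still satisfies
$$\mathbb E\,r(U_s\mid U_1\cup\cdots\cup U_{s-1}\cup W_{c-1})\le(1-\delta)x_s.$$
For sets of the first kind, the left side is at most $x_s$. Summing over all $s$ gives
$$\mathbb E\,r(S_c\mid W_{c-1})\le(1-\delta/2)\,r(S_c).$$

By (D2), the set $Z_{c-1}$ is built from $\emptyset$ in at most $hm$ stages, each adding some $Y_{d,i}\cap R$ to $Z_{d,i-1}$. By Lemmas 3 and 4, we may condition on $Y_{d,i}$ and $Z_{d,i-1}$ and apply Lemma 1 at each stage. Thus $\mathbb E\,r(S_c\mid Z_{c-1})\ge(1-hmq)\,r(S_c)$. Adding $S_{c-1}\cap R$ lowers the conditional rank by at most $|S_{c-1}\cap R|$, whose expectation is at most $\alpha q\,r(S_{c-1})$. Hence
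$$\mathbb E\,r(S_c\mid W_{c-1})\ge(1-2h\alpha q)\,r(S_c)-\alpha q\,r(S_{c-1}).$$

Since $\delta/2=2(h+1)\alpha q$, the two bounds give $2r(S_c)\le r(S_{c-1})$. Finally, $r(S_L)\le k2^{-L}<1$, and $M$ has no loops. $\square$

**Lemma 6.** *Every $e\in A_{c,i}$ satisfies $\Pr[e\notin Y_{c,i}]\le\delta+mq$.*

*Proof.* Consider the step in which $e\in B_{c,i}$, and fix any $U\subseteq B_{c,i}$. The elements of $U$ have entry level at least $c^-$ and lie outside $S_c^\circ$. So $U$ is partitioned into the sets $U_j=U\cap(S_j^\circ\setminus S_{j+1}^\circ)$ for $j\in[c^-,c)$. Each $U_j$ lies in one color class of the previous step, and is therefore independent over $S_{j+1}^\circ$.

For such $j$, the set $S_{j+1}^\circ$ contains $S_c^\circ$ and every $U_{j'}$ with $j'>j$. Also $Z_{c^-}^\circ\subseteq Z_j^\circ\subseteq W_j^\circ$ by (D2). Adding the sets $U_j$ in decreasing order of $j$, and using (2) from the previous step, we obtain
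$$\mathbb E\,r(U\mid S_c^\circ\cup Z_{c^-}^\circ)\ge\sum_j\mathbb E\,r(U_j\mid S_{j+1}^\circ\cup W_j^\circ)\ge(1-\delta)|U|.$$
Both $U$ and $S_c^\circ$ lie in $S_{c^-}^\circ$. By part 1 of Lemma 4, we may replace $Z_{c^-}^\circ$ on the left by $Z_{c^-}=Z_{c,0}$. (If $c^-=0$, both are empty.)

For $1\le s<i$, the set $S_c^\circ\cup Z_{c,s}$ arises from $S_c^\circ\cup Z_{c,s-1}$ by adding the sampled elements of $Y_{c,s}\cap B_{c,s}$. The set $Y_{c,s}\cap B_{c,s}$ is independent over $S_c^\circ\cup Z_{c,s-1}$ by construction. Lemmas 3 and 1 now give
$$\mathbb E\,r(U\mid S_c^\circ\cup Z_{c,i-1})\ge(1-q)^{m}(1-\delta)|U|\ge(1-\delta-mq)|U|.$$
This holds for every $U\subseteq B_{c,i}$, so Lemma 2 and the choice of the scan order finish the proof. $\square$

**Lemma 7.** *The set $I$ is independent at the end of each step.*

*Proof.* Suppose $I$ contains a circuit. Choose an element $e$ of the circuit whose window has the smallest right endpoint $\rho$, and subject to that is shortest. Among the elements with this window, choose a fresh one if possible, and otherwise one in the layer of largest index.

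We show that every other element $e'$ of the circuit lies in the set against which $e$ is tested. Then $e$ fails its test, a contradiction. By the choice of $e$, the window $J(e')$ either lies to the right of $J(e)$ or contains it. In the first case $e'\in S_\rho$, as required. So assume $J(e')\supseteq J(e)$.

If $e'$ is fresh, the windows are equal, and so $e$ is fresh at the same level $j$. Then $e'\in S_j\cap R\subseteq W_j$.

Otherwise, let $J(e')=[d,d^+)$ and $e'\in A_{d,i'}$. Since $e'$ is sampled and passed its test, $e'\in Z_{d,i'}\subseteq Z_d$. There are three possibilities.

* The element $e$ is fresh at level $j$. Then $j\in[d,d^+)$, so $Z_d\subseteq Z_j\subseteq W_j$ by (D2).
* It is not fresh, has window $[d,d^+)$, and lies in $A_{d,i}$. Then $i'\le i$, so $e'\in Z_{d,i}$.
* It is not fresh, has window $[c,c^+)$ with $c\ne d$, and lies in $A_{c,i}$. Then $c\in[d,d^+)$, so $Z_d\subseteq Z_{c^-}\subseteq Z_{c,i}$ by (D2). $\square$

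*Proof of Theorem 7.* Lemma 7 gives feasibility, and elements enter $I$ only on arrival. Fix an element $e$. If it has level $j$ at the end of a step, then $j<L$ by Lemma 5. Applying (1) and (2) to $U=\{e\}$ gives, at that time,
$$\Pr[e\text{ is spanned by }S_{j+1}\cup W_j]\le\delta.\tag{3}$$

Consider the steps so far at whose end $e$ is fresh. The set against which it is tested only grows. If $e$ fails in any of these steps, it therefore fails in the last one, which by (3) has probability at most $\delta$.

Next, consider the steps at whose end $e$ is not fresh and has a given window $[c,c^+)$. Let $e\in A_{c,i}$. The test set again only grows, so it suffices to examine the last such step. If $e$ then has level $j\in[c,c^+)$, we have $S_{c^+}\subseteq S_{j+1}$, and $Z_{c,i}\subseteq W_j$ by (D2). By (3) and Lemma 6, $e$ fails during this window with probability at most $2\delta+mq$.

By (D1) there are at most $h$ such windows. The probability that $e$ ever fails a test is thus at most
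$$\delta+h(2\delta+mq)=(8h^2+14h+4)\,\alpha q\le8\alpha q(h+1)^2.$$

The test sets exclude $e$, so by Lemma 3 the outcome of each of its tests is independent of its own coin. All of these bounds therefore remain valid conditioned on $e\in R$. A sampled element that passes every test is held. For $q=1/(16\alpha(h+1)^2)$, each element is held with probability at least $q/2$. $\square$

### C.3 Analysis of Algorithm 2

The set $V_{c-1}$ spans at most $\alpha|V_{c-1}|$ edges. Counting degrees gives $4\alpha|V_c|\le2\alpha|V_{c-1}|$. Since $|V_0|\le2k<2^L$, we have $V_L=\emptyset$.

**Lemma 8.** *At all times, $|P_c(w)|\le5\alpha$.*

*Proof.* Consider the latest step at whose end $w\notin V_c$, if there is one, and let $j\le c-1$ be the level of $w$ at that time. Every edge added by rule (a) then joins $w$ to $V_{c-1}\subseteq V_j$. There are at most $4\alpha$ such edges, because $w\notin V_{j+1}$. Rule (b) applies in only one step and adds at most $\alpha$ edges. $\square$

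**Lemma 9.** *At the end of each step, every edge $e$ with window $[\lambda,\rho)$ has an endpoint $w$ such that $\ell(w)\in[\lambda,\rho)$ and $e\in P_\lambda(w)\cup P_\rho(w)$.*

*Proof.* Write $e=uv$ with $\ell(u)\le\ell(v)$, so that $\ell(u)\in[\lambda,\rho)$. If $\ell(v)\ge\rho-1$, then rule (a) puts $e$ in $P_\rho(u)$. This covers all fresh edges.

Otherwise both endpoints have levels in $[\lambda,\rho)$, and $a(e)<\lambda$. So $e$ arrived before the first step at whose end both endpoints were in $V_\lambda$. If both entered $V_\lambda$ in that step, rule (b) put $e$ in $P_\lambda(u)$ or $P_\lambda(v)$. If not, exactly one endpoint $w$ was outside $V_\lambda$ at the end of the preceding step, and rule (a) put $e$ in $P_\lambda(w)$. $\square$

*Proof of Theorem 8.* The running time is polynomial. Lemma 8 gives $|\Gamma(e)|\le10\alpha(h+1)$. The set $\Gamma(e)$ is deterministic and excludes $e$, so $e$ is held with probability at least $q(1-q|\Gamma(e)|)\ge q/2$.

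It remains to exclude cycles. Fix a time. For each edge, choose an endpoint as in Lemma 9 and call it the *owner*. We claim:

> $(*)$ If $e'\ne e$, the owner of $e'$ is an endpoint of $e$, and $J(e')\supseteq J(e)$, then $e'\in\Gamma(e)$.

It suffices to show that both endpoints of $J(e')$ lie in $\partial(a(e))$. This is immediate if $a(e)\in J(e')$. Otherwise $e$ is not fresh and $J(e')=J(e)=[c,c^+)$, because every larger dyadic interval contains $[c^-,c^+)$ and hence $a(e)$. In that case $c$ and $c^+$ are endpoints of $[c^-,c)$ and $[c^-,c^+)$, both of which contain $a(e)$. This proves $(*)$.

Suppose the algorithm holds a cycle. Then no edge of the cycle is a competitor of another. Two edges with the same owner would have intersecting, hence nested, windows, contradicting $(*)$. So each vertex of the cycle owns exactly one of its edges.

Choose an edge $e$ of the cycle whose window has the largest left endpoint $\lambda$, and subject to that is shortest. Let $z$ be the endpoint of $e$ that does not own it, and let $e'$ be the cycle edge owned by $z$. The window $J(e')$ starts at or before $\lambda$ and contains $\ell(z)\ge\lambda$, so it contains $\lambda$. The two windows are therefore nested, and the choice of $e$ forces $J(e')\supseteq J(e)$. This contradicts $(*)$. $\square$

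### C.4 Proof of the lower bound

In this subsection, an *algorithm* is any preemptive algorithm that maintains a forest, with no fairness requirement. An algorithm designed for a restricted class of inputs is extended to all inputs by discarding everything once its promise is violated.

The adversary's choices will depend only on the probabilities with which the algorithm holds sets of edges. They therefore produce a fixed input, independent of the algorithm's coins. We repeatedly use the following observation: once a set of edges has arrived, the probability that at least one of them is held cannot increase.

A graph *peels to* a vertex set $X$ if the vertices outside $X$ can be deleted one at a time, each having degree at most $2$ when it is deleted.

**Lemma 10.** *Let $s\ge4$, and fix $N_s$ left vertices and $N_s$ right vertices. For every algorithm $\mathcal A$, there are a simple bipartite graph $H$ on these vertices, an order of its edges, and an edge $xy$, such that $H$ peels to $\{x,y\}$ and $\mathcal A$ holds $xy$ at the end with probability at most $4/s$.*

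*Proof.* For $s=4$, present a single edge. Assume the lemma for $s$ and all algorithms, and put
$$N=N_s,\qquad\mu=4/s,\qquad D=s+1,\qquad T=s^2.$$
We construct the input for $s+1$ against a given $\mathcal A$.

**Joining pieces.** A *piece of width $w$* is a set of vertices with no edges leaving it, together with a list of $w$ of its vertices, called *ports*. The ports must all be on one side, and the piece must peel to them.

Suppose the input so far contains $2N$ disjoint pieces of width $w$, of which $N$ have left ports and $N$ have right ports. Define an algorithm $\mathcal A'$ whose vertices are these pieces. It simulates $\mathcal A$ on the input so far and chooses a uniformly random index $\iota\in\{1,\ldots,w\}$. When an edge $PQ$ arrives, it gives $\mathcal A$ the $w$ edges that join equally indexed ports of $P$ and $Q$. It holds $PQ$ exactly when $\mathcal A$ holds the edge with index $\iota$.

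A cycle held by $\mathcal A'$ would give a cycle held by $\mathcal A$, and $\mathcal A'$ never recovers an edge. So the induction hypothesis applies to $\mathcal A'$ and yields a graph $H'$ and an edge $PQ$. To *join* the pieces, present to $\mathcal A$ the matchings corresponding to the edges of $H'$, in order. Afterwards:

* **(J1)** The $w$ edges between $P$ and $Q$ are held with average probability at most $\mu$, now and at all later times.
* **(J2)** The union of the $2N$ pieces peels to $P\cup Q$.

For (J2), note that only ports received new edges. Every piece other than $P$ and $Q$ can therefore still be peeled to its ports. The edges that remain at those ports lie in $w$ disjoint copies of $H'$, each of which peels to its two vertices in $P\cup Q$.

**Building cubes.** A *$t$-cube* is a piece with $2^t$ right ports, indexed by $\{0,1\}^t$, that has two properties.

* It peels to a set, its *core*, which induces the $t$-dimensional hypercube on the ports with every edge subdivided once.
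* If $t\ge1$, then on average over the $t2^{t-1}$ subdivided edges, the probability that at least one of the two halves is held is at most $2\mu-\frac34\mu^2$.

An unused right vertex is a $0$-cube. Suppose that after any input we can build a $t$-cube on unused vertices. We show that the same is true for $t+1$.

An *$i$-fan* is a piece with $2^t$ left ports, indexed by $\{0,1\}^t$, that peels to the following subgraph: its ports, the disjoint cores of $i$ former $t$-cubes, and an index-preserving matching satisfying (J1) from its ports to the ports of each of these cubes. Any of the cores can be peeled away from this subgraph, by deleting first its subdivision vertices and then its former ports, which by then have degree one.

A set of $2^t$ unused left vertices is a $0$-fan. To build an $(i+1)$-fan, build $N$ disjoint $i$-fans and $N$ further $t$-cubes, and join them. By (J2), their union peels to one fan $P$ and one cube $Q$. These can then be peeled as before, since only their ports gained edges. The union is thus an $(i+1)$-fan with the ports of $P$.

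Now build a $D$-fan. Choose one of its ports uniformly at random, and let $\theta$ be the fraction of the $D$ matching edges at that port that are held. By (J1), $\mathbb E\theta\le\mu\le1$. Independently choose two distinct cubes among the $D$, uniformly at random. Given $\theta$, at least one of the two corresponding edges is held with probability
$$1-\frac{(D-\theta D)(D-\theta D-1)}{D(D-1)}=2\theta-\theta^2+\frac{\theta(1-\theta)}{D-1}.$$
The function $2\theta-\theta^2$ is concave and increasing on $[0,1]$. The expectation of this expression is therefore at most
$$2\mu-\mu^2+\frac{\mu}{s}=2\mu-\frac34\mu^2.$$

Fix two cubes for which this bound holds on average over the ports of the fan, and peel away the other cores. What remains is a subdivided $(t+1)$-dimensional hypercube, in which the ports of the fan subdivide the edges in the new direction. The required average bound holds for the new subdivided edges by our choice, and it persists for the old ones. Taking the ports of the two cubes as the new ports gives a $(t+1)$-cube.

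**Finding a weaker edge.** Build a $T$-cube. A forest contains both halves of fewer than $2^T$ of its $T2^{T-1}$ subdivided edges. The average probability that both halves are held is therefore at most $2/T=\mu^2/8$.

The probabilities of the two halves sum to the probability that at least one is held plus the probability that both are held. Hence some edge $xy$ of the core is held with probability at most
$$\frac12\Big(2\mu-\frac34\mu^2+\frac18\mu^2\Big)\le\mu-\frac{\mu^2}4=\frac{4(s-1)}{s^2}\le\frac4{s+1}.$$
The whole graph peels to the core. The core peels to $\{x,y\}$ by deleting the other subdivision vertices and then the other ports.

**Counting vertices.** Let $v_t\ge2^t$ be the number of vertices in a $t$-cube. The sizes $u_i$ of the corresponding fans satisfy $u_0=2^t$ and $u_{i+1}=N(u_i+v_t)$, so $u_i\le(2N)^iv_t$. Thus $v_{t+1}\le(2N)^Dv_t$, and $v_T\le(2N)^{DT}=N_{s+1}$. The available vertices suffice, and the unused ones are isolated. $\square$

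*Proof of Theorem 9.* Let $\mathcal A$ be the given algorithm, and put $b=\lfloor\alpha/2\rfloor$. Define an algorithm on simple graphs that gives $\mathcal A$ exactly $b$ parallel copies of each arriving edge, and holds the edge when $\mathcal A$ holds one of the copies. Apply Lemma 10 to this algorithm to obtain $H$ and $xy$. At most one copy of $xy$ is held at a time, so some copy is held with probability at most $4/(sb)$.

Since $H$ peels to a single edge, it peels to the empty set. Assigning the at most two edges removed with each vertex to different classes partitions $H$ into two forests. The input to $\mathcal A$ therefore has arboricity at most $2b\le\alpha$ and rank at most $2N_s-1<k$. Append $\alpha$ parallel edges on two new vertices, followed by disjoint edges until the rank is $k$. The arboricity is now exactly $\alpha$, and no earlier probability has increased. Hence $f\ge sb/4$.

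Finally,
$$\log_2N_{s+1}\le2s^2(s+1)\log_2N_s\le(s+1)^4\log_2N_s,$$
so $\log_2\log_2N_s\le4s\log_2s$. The largest $s$ with $2N_s\le k$ is therefore $\Omega(\log\log k/\log\log\log k)$. $\square$
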